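# The Memory Distribution of Non-stationary Reflected Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time since a reflected Brownian motion (RBM) was last empty measures how much of its past it remembers. For RBM with unit variance, started empty and observed at a fixed time, this paper determines which distributions of this time are produced by cumulative drifts that are Hölder continuous of order $\alpha$, for every $0<\alpha<1$. At $\alpha=1/2$ they are exactly the doubling measures, and each comes from a single drift. We also prove that if a continuous cumulative drift makes this time smaller, in likelihood ratio order, than the constant drift rate $\lambda$ does, then its slope nowhere exceeds $\lambda$.

## 1 Introduction

This paper studies the age of the current busy period of reflected Brownian motion (RBM) with a time-varying drift. RBM is the usual heavy-traffic model for the workload at a single station, and a varying drift accounts for arrival and service rates that change over the day. With unit variance, the workload solves
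$$dX(t)=\mu(t)\,dt+dB(t)+dL(t),\tag{1.1}$$
where $B$ is standard Brownian motion and $L$ increases only when $X=0$. Mousavi and Glynn (2013) showed by coupling that the age $\eta$ of the busy period controls how long the queue remembers its initial state. They also gave algorithms that sample $\eta$ exactly when the drift is smooth and negative on average. Their work leads from the drift to the law of $\eta$. Our goal is to go in the other direction: to say which laws can occur, and what the law reveals about the drift.

Suppose that the queue starts empty and is observed at time $1$. Then $\eta$ is distributed as the location of the maximum of $B+f$ on $[0,1]$, where $f$ is the cumulative drift read backwards. For constant drift the law is explicit, and for zero drift it is the arcsine law. In general there is no closed form, and the probability of any interval depends on the whole of $f$. Nevertheless, we show that a probability measure $\nu$ on $[0,1]$ comes from an $f$ that is Hölder continuous of order $\alpha$ if and only if:

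* for $0<\alpha<1/2$, there is a constant $A$ such that $\nu(I)\ge\exp(-A|I|^{2\alpha-1})$ for all intervals $I$;
* for $\alpha=1/2$, the measure $\nu$ is doubling;
* for $1/2<\alpha<1$, the measure $\nu$ has a positive density with respect to the arcsine law, and this density is Hölder continuous of order $\alpha-1/2$ on $[0,1]$.

In each case $f$ is unique up to an additive constant. No assumption on $\nu$ is made beyond the stated one, and singular and purely atomic laws are included. We also prove a comparison theorem with constant drift. It gives explicit bounds on the drift rate when $\nu$ has a log-Lipschitz density with respect to a constant drift law.

To our knowledge, earlier work on the location of the maximum of $B+f$ treats the direct problem. Chernoff (1964) and Groeneboom (1989) express the density for parabolic $f$ as a product of two boundary derivatives, a representation that we also use. Pimentel (2014) obtains the mean location by differentiating the expected maximum. Cattaneo et al. (2025) give conditions that exclude atoms. When the maximum is taken over finitely many alternatives, recovering the means from the law of the maximizer is a familiar problem in discrete choice; see Hotz and Miller (1993), Norets and Takahashi (2013), and Sørensen and Fosgerau (2020). Our variational problem is a continuum version of the convex duality used in that literature.

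The closest continuous-time analog is the inverse first-passage problem (Chen et al., 2011; Ekström and Janson, 2016). There, Chen, Chadam and Saunders (2021) show that the boundary has half a derivative more than the passage density, assuming a continuous positive density and a condition at time zero. For caloric measure, it is known that Hölder-$1/2$ boundaries give doubling measures (Nyström, 1997), which may be singular (Kaufman and Wu, 1988). Bortz et al. (2023) deduce further regularity from an $A_\infty$ condition, for boundaries already known to be Hölder-$1/2$. Those problems run in one direction of time. Ours couples a forward and a backward heat equation, and we construct the drift from the measure alone.

Section 2 formulates the problem and states the main theorem. Sections 3 and 4 prove its two halves. Section 5 develops the comparison with constant drift, and Section 6 gives examples. The proofs of three lemmas are in the appendices.

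## 2 Prescribing the Memory of Non-stationary Queueing Models

Let $X(0)=0$ and $Y(t)=\int_0^t\mu(s)\,ds+B(t)$, so that $X(t)=Y(t)-\min_{s\le t}Y(s)$. The reversed process $Y(1)-Y(1-t)$ has the law of
$$Z(t)=B(t)+f(t),\qquad f(t)=\int_0^t\mu(1-r)\,dr .$$
If it attains its maximum at $\eta$, then the last zero of $X$ in $[0,1]$ is $1-\eta$. Restarting the queue empty at time $1-u$ therefore changes $X(1)$ only when $\eta>u$; compare Proposition 2.1 of Mousavi and Glynn (2013). We call $\eta$ the *memory*. Other finite horizons reduce to this one by scaling.

The formula for $X$ makes sense for any continuous cumulative drift, so we allow every $f\in C[0,1]$. We call $f$ the *drift* and, when it exists, $\gamma=f'$ the *drift rate*. Let $M_f$ be the maximum of $B+f$ on $[0,1]$. It is a.s. attained at a single point $\eta_f$ (Pimentel, 2014, Theorem 2), whose law we denote by $\nu_f$. When $f(t)=\lambda t$ we write $\pi_\lambda$ for this law, so $\pi_0$ is the arcsine law. The question is the following:

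> *Which probability measures are of the form $\nu_f$ for a drift of given regularity, and does the measure identify the drift?*

The second part is elementary.

**Proposition 2.1.** *For $f,g\in C[0,1]$, a.s.*
$$(f-g)(\eta_f)\ \ge\ M_f-M_g\ \ge\ (f-g)(\eta_g).\tag{2.1}$$
*If $\nu_f=\nu_g$, then $f-g$ is constant.*

*Proof.* For (2.1), evaluate $B+g$ at $\eta_f$ and $B+f$ at $\eta_g$. Suppose that $D=f-g$ is not constant. With positive probability, $B$ is uniformly close to $-(f+g)/2$ plus a constant. On that event $D(\eta_f)$ is close to $\max D$ and $D(\eta_g)$ is close to $\min D$. Together with (2.1), this gives $\int D\,d\nu_f>\int D\,d\nu_g$. ∎

We will use (2.1) in the following form. If $p,q\ge0$ are continuous, $pq=0$ and $g=f-p+q$, then $p$ and $q$ are the positive and negative parts of $f-g$. Hence
$$\int p\,d\nu_f\ge\int p\,d\nu_g,\qquad \int q\,d\nu_f\le\int q\,d\nu_g.\tag{2.2}$$

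Write $[f]_\alpha=\sup_{s\ne t}|f(t)-f(s)|/|t-s|^\alpha$.

**Definition 2.2.** For a probability measure $\nu$ on $[0,1]$, set
$$A_\alpha(\nu)=\begin{cases}\sup_I\ |I|^{1-2\alpha}\log(1/\nu(I)), & 0<\alpha<1/2,\\[2pt] \sup_{I,J}\ \log(\nu(I)/\nu(J)), & \alpha=1/2,\\[2pt] [\psi]_{\alpha-1/2},\ \text{ where } d\nu=e^{\psi}d\pi_0, & 1/2<\alpha<1.\end{cases}$$
Here $I$ and $J$ are closed subintervals of positive length. In the second line they are adjacent and equally long. We set $A_\alpha(\nu)=\infty$ if some such interval has mass zero, or if $\alpha>1/2$ and no continuous $\psi$ exists.

Thus $A_{1/2}(\nu)<\infty$ means that $\nu$ is doubling. Below, $c$ and $C$ are positive constants that depend at most on $\alpha$ and may change from line to line.

**Theorem 2.3.** *Let $0<\alpha<1$. A probability measure $\nu$ on $[0,1]$ equals $\nu_f$ for some $f$ with $[f]_\alpha<\infty$ if and only if $A_\alpha(\nu)<\infty$. This $f$ is unique in $C[0,1]$ up to an additive constant, and*
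$$c\,(1+[f]_\alpha^2)\le 1+A_\alpha(\nu)\le C\,(1+[f]_\alpha^2)\qquad(\alpha\le1/2),$$
$$c\,[f]_\alpha\le A_\alpha(\nu)\le C\,([f]_\alpha+[f]_\alpha^2)\qquad(\alpha>1/2).$$

## 3 Our First Estimate: From the Drift to the Memory

The three cases of the necessity part follow from one inequality.

**Proposition 3.1.** *Let $[f]_\alpha<\infty$, and let $I,J\subset[0,1]$ be adjacent intervals of length $h$, with or without their endpoints. With $\varepsilon=[f]_\alpha h^{\alpha-1/2}$,*
$$\left|\log\frac{\nu_f(I)}{\pi_0(I)}-\log\frac{\nu_f(J)}{\pi_0(J)}\right|\le C(\varepsilon+\varepsilon^2).$$

The key idea is that the drift outside $I\cup J$ acts only through two barrier probabilities, which can be compared with those of straight lines. For a continuous $\phi$ on $[0,T]$, $T\ge 0$, let
$$G_\phi(x)=\mathbb P\big(x+B(u)>\phi(u)\text{ for }0\le u\le T\big)=\mathbb P\big(\max_{[0,T]}(B+\phi)<x\big).$$
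Write $G_{\lambda,T}$ when $\phi(u)=\lambda u$. The function $G_{0,T}(x)=\mathbb P(|B(T)|<x)$ is concave on $(0,\infty)$, and $G_{0,T}(x)/x$ is non-increasing there. Set
$$\Psi(a)=\int_0^\infty y\,e^{-(y+a)^2/2}\,dy .$$

**Lemma 3.2.** *(a) If $\phi\le\tilde\phi$ on $[0,T]$, then $G_{\tilde\phi}/G_\phi$ is non-decreasing on $(\phi(0),\infty)$.*

*(b) The function $\log(G_{\lambda,T}/G_{0,T})$ is $|\lambda|$-Lipschitz on $(0,\infty)$ and tends to $\log\Psi(\lambda\sqrt T)$ at $0$.*

The proof is in Appendix A. Suppose that $\phi(0)=0$ and $|\phi(u)|\le\varepsilon(1+u)$. Comparing $\phi$ with the lines $\pm\varepsilon(1+u)$, we obtain for $0<x\le y$
$$e^{-\varepsilon(y-x)}\frac{G_{0,T}(y+\varepsilon)}{G_{0,T}(x+\varepsilon)}\le\frac{G_\phi(y)}{G_\phi(x)}\le e^{\varepsilon(y-x)}\frac{G_{0,T}(y-\varepsilon)}{G_{0,T}(x-\varepsilon)},\tag{3.1}$$
where the upper bound requires $x>\varepsilon$.

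*Proof of Proposition 3.1.* We may assume that $\varepsilon>0$. After a shift and Brownian scaling, time runs over $[-T_1,2+T_2]$, the intervals are $I=[0,1]$ and $J=[1,2]$, and $[f]_\alpha=\varepsilon$. The barriers
$$\phi_1(u)=f(-u)-f(0)\quad(u\le T_1),\qquad \phi_2(u)=f(2+u)-f(2)\quad(u\le T_2)$$
both satisfy (3.1). Define
$$H(x_1,x_2,x_3)=G_{\phi_1}(x_1)\,1(x_2>0)\,G_{\phi_2}(x_3),$$
and let $H_0$ be the same function for $f=0$. Let
$$\xi=\big(\max_IB-B(0),\ \max_IB-\max_JB,\ \max_IB-B(2)\big).$$
Replacing $B$ by $B+f$ changes each coordinate by less than $2\varepsilon$. The increments of $B$ before time $0$ and after time $2$ are independent of each other and of $\xi$. With $\mathbf 1=(1,1,1)$, it follows that
$$\mathbb EH(\xi-2\varepsilon\mathbf 1)\le\nu_f(I)\le\mathbb EH(\xi+2\varepsilon\mathbf 1),\qquad \pi_0(I)=\mathbb EH_0(\xi).\tag{3.2}$$

Let $a_1,b_1$ be the heights of $\max_IB$ above the values of $B$ at the left and right ends of $I$, and define $a_2,b_2$ likewise for $J$. These two pairs are independent. By the reflection principle, each has density $\sqrt{2/\pi}\,(a+b)e^{-(a+b)^2/2}$ on the positive quadrant. Moreover,
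$$\xi=(a_1,\ b_1-a_2,\ b_1-a_2+b_2).$$

*Small $\varepsilon$.* Let $\varepsilon\le1/4$, and put $\hat H=H/H(\mathbf 1)$ and $\hat H_0=H_0/H_0(\mathbf 1)$. Apply (3.1) with one argument equal to $1$. Concavity gives
$$G_{0,T}(1-\varepsilon)\ge(1-\varepsilon)G_{0,T}(1),\qquad G_{0,T}(1+\varepsilon)\le(1+\varepsilon)G_{0,T}(1),$$
so for all $x\in\mathbb R^3$,
$$e^{-C\varepsilon(1+|x|)}\hat H_0(x-\varepsilon\mathbf 1)\le\hat H(x)\le e^{C\varepsilon(1+|x|)}\hat H_0(x+\varepsilon\mathbf 1).$$
Substitute these bounds in (3.2). Since $\hat H_0(x)\le(1+|x|)^2$ and $\xi$ has Gaussian tails, the exponential factors change the expectations by $O(\varepsilon)$.

Adding $\pm3\varepsilon\mathbf 1$ to $\xi$ amounts to adding $\pm3\varepsilon$ to both $a_1$ and $b_1$. This changes their joint density by $O(\varepsilon)$ in $L^1$ with weight $(1+|a|+|b|)^2$. Finally, $\mathbb E\hat H_0(\xi)\ge\mathbb P(\xi\ge\mathbf 1)>0$. Therefore,
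$$\frac{\nu_f(I)}{\pi_0(I)}=\frac{H(\mathbf 1)}{H_0(\mathbf 1)}\,(1+O(\varepsilon)),$$
uniformly in $T_1$, $T_2$ and $f$. Reflecting time exchanges $I$ with $J$ and $\phi_1$ with $\phi_2$, and leaves the prefactor unchanged. This proves the claim for $\varepsilon$ below an absolute constant $\varepsilon_0$.

*Large $\varepsilon$.* Let $\varepsilon\geq\varepsilon_0$ and $\Lambda=G_{\phi_1}(1+\varepsilon)G_{\phi_2}(1+\varepsilon)$. By (3.1) and monotonicity,
$$G_{\phi_i}(y)\le G_{\phi_i}(1+\varepsilon)\,e^{(1+\varepsilon)|y|}\qquad\text{for all }y.$$
Hence (3.2) gives $\nu_f(I)\le\Lambda e^{C(1+\varepsilon^2)}$. It also gives
$$\nu_f(I)\ge\Lambda\,\mathbb P\big(\xi\ge(1+3\varepsilon)\mathbf 1\big)\ge\Lambda e^{-C(1+\varepsilon^2)}.$$
The same bounds hold for $J$. Since $\pi_0$ is doubling and $1+\varepsilon^2\le C\varepsilon^2$, the claim follows. ∎

*Proof of Theorem 2.3: necessity and the upper bounds on $A_\alpha$.* For $\alpha=1/2$, the bound is immediate from Proposition 3.1, because $\pi_0$ is doubling.

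Let $\alpha<1/2$. A dyadic interval of length $2^{-j}$ carries at least the fraction $\exp(-C(1+[f]_\alpha^22^{j(1-2\alpha)}))$ of the mass of its parent. Multiplying over $j\le k$ bounds the mass of a dyadic interval of length $2^{-k}$ below by $\exp(-C(1+[f]^2_\alpha)2^{k(1-2\alpha)})$. Every interval contains a dyadic interval at least a quarter as long, which gives the bound on $A_\alpha$.

Let $\alpha>1/2$, and put $a=C([f]_\alpha+[f]_\alpha^2)$. Let $\psi_k$ equal $\log(\nu_f(I)/\pi_0(I))$ on each cell $I$ of the $k$th dyadic partition. Its values on neighboring cells differ by at most $a2^{-k(\alpha-1/2)}$. The value on a parent cell lies between the values on its children, so $\|\psi_k-\psi_{k-1}\|_\infty$ obeys the same bound. Thus $\psi_k$ converges uniformly to a function $\psi$, and $d\nu_f=e^\psi d\pi_0$. Choosing $k$ with $2^{-k-1}<|t-s|\le2^{-k}$ gives $|\psi(t)-\psi(s)|\le Ca|t-s|^{\alpha-1/2}$. ∎

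## 4 Our Second Estimate: From the Memory to the Drift

We construct the drift by minimizing a convex functional over a Hölder ball and showing that the constraint is inactive when the ball is large. This plan is that of Hartman and Stampacchia (1966) for Lipschitz minimizers. The use of a pair of points at which a concave modulus is nearly attained follows Ishii and Lions (1990).

What is needed in addition is a comparison of the memory density at two such points. It is provided by the next two lemmas, which are proved in Appendix B. The formula in the first is known (see Buffet, 2003).

**Lemma 4.1.** *The density of $\pi_\lambda$ with respect to $\pi_0$ is $w_\lambda(r)=\Psi(-\lambda\sqrt r)\,\Psi(\lambda\sqrt{1-r})$. For $\lambda\le\lambda'$ and $0<r<1$,*
$$\frac{d}{dr}\log\frac{w_{\lambda'}(r)}{w_\lambda(r)}\ge\frac{\lambda'|\lambda'|-\lambda|\lambda|}{2}.\tag{4.1}$$

**Lemma 4.2.** *Let $g\in C[0,1]$, $\lambda\in\mathbb R$ and $\tilde g(r)=g(r)-\lambda r$. On any relatively open subinterval of $[0,1]$ where $\tilde g$ is constant, $\nu_g$ has a density $v$ with respect to $\pi_\lambda$, which is positive and continuous away from $0$ and $1$.*

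*Suppose that $0<s<t<1$, that $\tilde g$ is constant near $s$ and near $t$, and that*
$$\tilde g\ge\tilde g(s)\ \text{ on }[0,t],\qquad \tilde g\le\tilde g(t)\ \text{ on }[s,1].\tag{4.2}$$
*Then $v(t)\ge v(s)$. If also $\lambda\ge0$, and $\tilde g\ge\tilde g(s)+b\sqrt{t-s}$ on $[(s+t)/2,t]$ for some $b\ge0$, then*
$$v(t)\ge e^{c\min(b,1)}\,v(s).$$

*Proof of Theorem 2.3: sufficiency and the lower bounds on $A_\alpha$.* Let $A=A_\alpha(\nu)<\infty$, and fix $R>0$.

*Step 1: the constrained problem.* The functional
$$f\mapsto\mathbb EM_f-\int f\,d\nu$$
is continuous on $C[0,1]$ and unchanged by adding constants. By the Arzelà–Ascoli theorem, it has a minimizer $f$ on $\{[f]_\alpha\le R\}$. For continuous $k$, (2.1) and the uniqueness of $\eta_f$ show that the right derivative of $\mathbb EM_{f+\tau k}$ at $\tau=0$ is $\int k\,d\nu_f$. Hence
$$\int k\,d\nu_f\ge\int k\,d\nu\qquad\text{whenever }[f+k]_\alpha\le R.\tag{4.3}$$
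If $[f]_\alpha<R$, this applies to all small multiples, of either sign, of a smooth $k$. In that case $\nu_f=\nu$. We now suppose that $[f]_\alpha=R$ and bound $R$ in terms of $A$.

*Step 2: cutting a peak and filling a trough.* Let $\beta=1-\alpha$ and $\Delta(x)=\beta+\alpha x-x^\alpha$ for $x\ge0$. This convex function is non-negative and vanishes only at $1$. Choose $\theta\in(0,1/8]$ with $\theta^\alpha+\theta\le\beta/4$. Then choose $\sigma\in(0,\beta/8]$ such that $\Delta(x)\ge3\sigma$ when $|x-1|\ge\theta$. Both numbers depend only on $\alpha$.

The problem is symmetric under $r\mapsto1-r$. We may therefore assume that there are $s<t$ with
$$f(t)-f(s)\ge(1-\sigma)Rh^\alpha,\qquad h=t-s.$$
For $s+hx\in[0,1]$, put
$$F(x)=\frac{f(s+hx)-f(s)}{Rh^\alpha},\qquad V(x)=F(x)-\alpha x .$$
Since $[F]_\alpha\le1$, $F(0)=0$ and $F(1)\ge1-\sigma$,
$$V(x)\le\beta-\Delta(x)\quad(x\ge0),\qquad V(x)\ge\Delta(1-x)-\sigma\quad(x\le1).\tag{4.4}$$
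Define
$$\tilde p=(V-\beta+2\sigma)^+\,1(x\ge0),\qquad \tilde q=(\sigma-V)^+\,1(x\le1).$$
By (4.4), these functions are continuous and bounded by $2\sigma$. Their supports lie in $|x-1|<\theta$ and $|x|<\theta$, respectively. Also $\tilde p(1)\ge\sigma$ and $\tilde q(0)=\sigma$.

The choice of $\theta$ gives $V\le\beta/4$ for $|x|\le\theta$, and $V\ge5\sigma$ for $|x-1|\le\theta$. Combining this with (4.4), we find that $W=V-\tilde p+\tilde q$ satisfies
$$\begin{aligned}&W\le\beta-2\sigma\ \text{ for }x\ge-\theta,&&\text{with equality where }\tilde p>0,\\ &W\ge\sigma\ \text{ for }x\le1+\theta,&&\text{with equality where }\tilde q>0,\\ &W\ge2\sigma\ \text{ for }\theta\le x\le1+\theta.\end{aligned}\tag{4.5}$$

Neither modification leaves the Hölder ball. To see this, for $a>0$ let $m_a(x)=|x|^\alpha$ when $x\le0$, and $m_a(x)=\min(x^\alpha,a+\alpha x)$ when $x\ge0$. On each half-line, $m_a$ is a concave increasing function of $|x|$ that vanishes at $0$ and is at most $|x|^\alpha$. It follows that $[m_a]_\alpha\le1$. Now
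$$F-\tilde p=\min(F,m_{\beta-2\sigma}),\qquad F+\tilde q=\max\big(F,\ F(1)-m_{F(1)-\alpha-\sigma}(1-\cdot)\big),$$
so both functions have seminorm at most $1$.

*Step 3: comparing masses.* Return to the original scale by setting $p(s+hx)=Rh^\alpha\tilde p(x)$ and $q(s+hx)=Rh^\alpha\tilde q(x)$. Let $g=f-p+q$. By (4.3) with $k=-p$ and $k=q$, followed by (2.2),
$$\int p\,d\nu\ge\int p\,d\nu_g,\qquad\int q\,d\nu\le\int q\,d\nu_g.\tag{4.6}$$

Put $\varepsilon=Rh^{\alpha-1/2}$ and $\lambda=\alpha Rh^{\alpha-1}$. Take any $s',t'\in(0,1)$ with $q(s')>0$ and $p(t')>0$. Then $3h/4\le t'-s'\le5h/4$. By (4.5), Lemma 4.2 applies to $g$ at $(s',t')$ with $b=\sigma\varepsilon/2$. By (4.1),
$$\log\frac{w_\lambda(t')}{w_\lambda(s')}\ge\frac{\lambda^2(t'-s')}2\ge\frac38\alpha^2\varepsilon^2 .$$
Thus $d\nu_g/d\pi_0$ is larger at $t'$ than at $s'$ by a factor of at least $e^{c(\varepsilon+\varepsilon^2)}$. Integrating over $s'$ and $t'$ and using (4.6), we arrive at
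$$\frac{\int p\,d\nu}{\int p\,d\pi_0}\ \ge\ e^{c(\varepsilon+\varepsilon^2)}\ \frac{\int q\,d\nu}{\int q\,d\pi_0}.\tag{4.7}$$

*Step 4: the bound on $R$.* Both $p$ and $q$ vanish outside $K=[s-h,t+h]\cap[0,1]$. If $\alpha>1/2$, then (4.7) gives
$$c\varepsilon\le\max_K\psi-\min_K\psi\le A(3h)^{\alpha-1/2},$$
and so $R\le CA$.

Let $\alpha\le1/2$, and choose $\delta>0$ with $\delta^\alpha+\delta\le\sigma/2$. Then $q\ge\frac14\max q$ on $I=[s,s+\delta h]$, and $p\ge\frac14\max p$ on $J=[t-\delta h,t]$. Since $\pi_0$ is doubling, (4.7) gives
$$e^{c\varepsilon^2}\le16\,\frac{\nu(K)\,\pi_0(K)}{\nu(I)\,\pi_0(J)}\le C\,\frac{\nu(K)}{\nu(I)}.$$
For $\alpha<1/2$, the right side is at most $C\exp(A(\delta h)^{2\alpha-1})$. For $\alpha=1/2$, a chain of boundedly many adjacent intervals shows that it is at most $Ce^{CA}$. Since $\varepsilon^2=R^2h^{2\alpha-1}$ and $h\le1$, in both cases $R^2\le C(1+A)$.

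Consequently, for every $R$ above these bounds, the minimizer satisfies $[f]_\alpha<R$ and $\nu_f=\nu$. By Proposition 2.1 it does not depend on $R$, up to an additive constant. Letting $R$ decrease to the bound completes the proof. ∎

## 5 Comparison with Constant Drift Brownian Motion

In queueing applications one wants a drift rate that is an ordinary function. The argument of Section 4 yields one from an ordering of the memory laws.

**Theorem 5.1.** *Let $f\in C[0,1]$ and $\lambda\in\mathbb R$. If $\nu_f$ has a non-increasing density with respect to $\pi_\lambda$, then*
$$f(t)-f(s)\le\lambda(t-s)\qquad\text{for all }s<t.$$
*If it has a non-decreasing density, the reverse inequality holds.*

*Proof.* Suppose that the first conclusion fails. For small $\epsilon>0$, the maximum of
$$f(t)-f(s)-\lambda(t-s)-\epsilon\sqrt{t-s}$$
over $s\le t$ is then positive, and so is attained at some $s<t$. Put $\lambda'=\lambda+\epsilon/(2\sqrt{t-s})$ and $\tilde f(r)=f(r)-\lambda'r$. By strict concavity of the square root, $t$ is the only maximizer of $\tilde f$ on $[s,1]$, and $s$ is its only minimizer on $[0,t]$. Let
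$$p=(\tilde f-\tilde f(t)+\sigma)^+1_{[s,1]},\qquad q=(\tilde f(s)+\sigma-\tilde f)^+1_{[0,t]}.$$
For small $\sigma>0$ these functions are continuous, and their supports shrink to $t$ and $s$ as $\sigma\downarrow0$. Since $\tilde f$ is continuous and $\tilde f(s)<\tilde f(t)$, we can fix $\sigma$ so that $g=f-p+q$ satisfies (4.2), with slope $\lambda'$, at all $s',t'\in(0,1)$ with $q(s')>0$ and $p(t')>0$.

By (4.1), $w_{\lambda'}/w_\lambda$ is strictly increasing. Lemma 4.2 therefore shows that $d\nu_g/d\pi_\lambda$ is strictly larger at each such $t'$ than at each such $s'$. With (2.2), this gives
$$\frac{\int p\,d\nu_f}{\int p\,d\pi_\lambda}>\frac{\int q\,d\nu_f}{\int q\,d\pi_\lambda}.$$
The support of $p$ lies to the right of that of $q$, so this contradicts the hypothesis. The second statement follows by reflecting time. ∎

We can now prescribe the memory using a bounded drift rate. For $\bar\gamma>0$, let $\pi^\infty_{-\bar\gamma}$ be the law of the maximizer of $B(t)-\bar\gamma t$ on $[0,\infty)$. This is the steady-state memory of RBM with drift rate $-\bar\gamma$.

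**Theorem 5.2.** *(a) Let $d\nu=e^\psi d\pi_\lambda$ be a probability measure on $[0,1]$, where $\psi$ is Lipschitz and $-A_1\le\psi'\le A_2$ a.e. for some $A_1,A_2\ge0$. Then $\nu=\nu_f$ with $f(t)=\int_0^t\gamma(s)\,ds$, where*
$$\lambda|\lambda|-2A_1\le\gamma|\gamma|\le\lambda|\lambda|+2A_2 .$$

*(b) Let $d\nu=e^\psi d\pi^\infty_{-\bar\gamma}$ be a probability measure on $[0,\infty)$, where $\psi$ is Lipschitz and $-A\le\psi'\le0$ a.e. Then $\nu$ is the law of the maximizer of $B(t)+\int_0^t\gamma(s)\,ds$ on $[0,\infty)$ for a measurable $\gamma$ with*
$$-\sqrt{\bar\gamma^2+2A}\le\gamma\le-\bar\gamma .$$

*Proof.* (a) The function $\psi+\log w_\lambda$ is Hölder of order $1/2$, so Theorem 2.3 supplies a continuous $f$ with $\nu_f=\nu$. Define $\lambda_1\le\lambda\le\lambda_2$ by
$$\lambda_1|\lambda_1|=\lambda|\lambda|-2A_1,\qquad\lambda_2|\lambda_2|=\lambda|\lambda|+2A_2.$$
By (4.1), $d\nu/d\pi_{\lambda_2}$ is non-increasing and $d\nu/d\pi_{\lambda_1}$ is non-decreasing. Theorem 5.1 shows that every chord of $f$ has slope in $[\lambda_1,\lambda_2]$.

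(b) By scaling, part (a) holds on $[0,T]$ with the same constants. Let $\pi^T$ be the law of the maximizer of $B(t)-\bar\gamma t$ on $[0,T]$. Apply (a) to the normalization $\nu^T$ of $e^\psi\pi^T$. This gives drifts $f_T$ with $f_T(0)=0$ and slopes in the stated range.

As $T\to\infty$, $\pi^T\to\pi^\infty_{-\bar\gamma}$ in total variation. Since $e^\psi$ is bounded, $\nu^T\to\nu$. Along a subsequence, $f_T$ converges locally uniformly to an $f$ with the same slope bounds.

As in Section 3 of Mousavi and Glynn (2013), all the maximizers are bounded by $\sup\{t:B(t)\ge\bar\gamma t\}$, which is a.s. finite. They therefore converge a.s. to the unique maximizer of $B+f$, which must have law $\nu$. ∎

**Remark 5.3.** The bounds in (b) cannot be improved for any $\bar\gamma$ and $A$. The upper bound is attained when $\psi=0$. For the lower bound, Lemma 4.1 and scaling show that $\pi^\infty_{-\kappa}$ has density $\kappa\sqrt{2/(\pi t)}\,\Psi(\kappa\sqrt t)$. Its tail is therefore $e^{-\kappa^2t/2+o(t)}$. If $\gamma\ge-\kappa$, then (2.1) shows that the memory is a.s. at least that for the constant rate $-\kappa$. When $\psi'=-A$, the tail of $\nu$ is $e^{-(\bar\gamma^2/2+A)t+o(t)}$, which forces $\kappa^2\ge\bar\gamma^2+2A$.

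**Remark 5.4.** The drift in (b) satisfies the stability condition of Mousavi and Glynn (2013, Assumption 3.2). Their algorithms also require a differentiable drift rate, which we have not established. Theorem 5.2 gives sufficient conditions only, and we do not characterize the laws that come from Lipschitz or smoother drifts.

## 6 Examples

We illustrate Theorem 2.3 with three laws.

**Uniform memory.** The uniform law is doubling, but its density with respect to $\pi_0$ vanishes at the endpoints. Thus exactly one continuous drift with $f(0)=0$ makes the age of the busy period uniform on $[0,1]$. This drift is Hölder of order $1/2$ on $[0,1]$, and of no higher order. The same holds for every beta law other than $\pi_0$.

**Singular memory.** Fix $0<a<1/3$. Divide the mass of each triadic interval among its thirds in the proportions $a$, $1-2a$, $a$. This is a standard example of a singular doubling measure; such measures go back to Beurling and Ahlfors (1956). It is carried by a set of Hausdorff dimension
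$$\frac{-2a\log a-(1-2a)\log(1-2a)}{\log3},$$
which tends to $0$ with $a$. Hence a Hölder-$1/2$ drift can confine the memory to a fixed set of arbitrarily small dimension. It cannot create an atom, because doubling measures have none.

**Atomic memory.** For each $k\ge1$, place mass $2\cdot4^{-k}$ at every odd multiple of $2^{-k}$ in $(0,1)$. The resulting probability measure satisfies $\nu(I)\ge|I|^2/8$, so $A_\alpha(\nu)<\infty$ for all $\alpha<1/2$. By uniqueness, the same drift serves for all these $\alpha$. There is therefore a deterministic $f$, Hölder of every order below $1/2$, such that $B+f$ a.s. attains its maximum at a dyadic rational, and each dyadic rational in $(0,1)$ has positive probability.

## A Proof of Lemma 3.2

(a) We use the path-switching argument of Karlin and McGregor (1959). Start independent Brownian motions at $x<y$, and exchange their paths after they first meet. This preserves their joint law.

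Suppose that, before the exchange, the path from $x$ stays above $\tilde\phi$ and the path from $y$ stays above $\phi$. The path from $y$ is the higher one until they meet. After the exchange, therefore, the path from $y$ stays above $\tilde\phi$ and the path from $x$ stays above $\phi$. Hence
$$G_{\tilde\phi}(x)\,G_\phi(y)\le G_\phi(x)\,G_{\tilde\phi}(y).$$

(b) The case $T=0$ is trivial. For $T>0$, the process $x+B(u)-\lambda u$, killed at $0$, has transition density
$$\Gamma_\lambda(T;x,y)=\sqrt{\frac2{\pi T}}\;e^{-\lambda(y-x)-\lambda^2T/2}\,e^{-(x^2+y^2)/(2T)}\sinh\frac{xy}T.\tag{A.1}$$
Thus
$$\frac{G_{\lambda,T}(x)}{G_{0,T}(x)}=e^{\lambda x-\lambda^2T/2}\,\mathbb Ee^{-\lambda Y_x},$$
where $Y_x$ has density proportional to $e^{-y^2/(2T)}\sinh(xy/T)$ on $(0,\infty)$. Since $z\coth z$ is increasing, $Y_x$ increases with $x$ in likelihood ratio order.

For $\lambda\ge0$, the derivative of $\log(G_{\lambda,T}/G_{0,T})$ is therefore at most $\lambda$, and by (a) it is at least $0$. For $\lambda\le0$, the same reasoning places it in $[\lambda,0]$. As $x\downarrow0$, the density of $Y_x/\sqrt T$ tends to $ye^{-y^2/2}$, and dominated convergence gives the stated limit. ∎

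## B Proofs of Lemmas 4.1 and 4.2

We first compute the density. For $g\in C[0,1]$ and $r\in[0,1]$, let $G_r^-$ and $G_r^+$ be the functions $G_\phi$ for the barriers
$$\phi_r^-(u)=g(r-u)-g(r)\quad(u\le r),\qquad\phi_r^+(u)=g(r+u)-g(r)\quad(u\le1-r).$$
Suppose that $g$ has constant slope $\lambda$ on $[t_1,t_2]$. Consider the location $r$ of the maximum of $B+g$ on this interval, together with the heights $x,y$ of that maximum above the values at $t_1,t_2$. Their joint density is (Shepp, 1979)
$$\tfrac12\,e_{-\lambda}(r-t_1,x)\,e_\lambda(t_2-r,y),\qquad e_\lambda(u,y)=\frac{2y}{\sqrt{2\pi u^3}}\,e^{-(y+\lambda u)^2/(2u)}.$$
Given this triple, the maximum is global with probability $G^-_{t_1}(x)G^+_{t_2}(y)$.

By (A.1), $\Gamma_\lambda(u;x,y)/x\to e_\lambda(u,y)$ as $x\downarrow0$, with an integrable bound. The Markov property then gives, for $t_1<r<t_2$,
$$k^+(r):=\lim_{x\downarrow0}\frac{G_r^+(x)}x=\int_0^\infty e_\lambda(t_2-r,y)\,G^+_{t_2}(y)\,dy,$$
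and likewise for $k^-(r)$. So $\nu_g$ has the positive continuous Lebesgue density
$$\tfrac12\,k^-(r)\,k^+(r)\tag{B.1}$$
on $(t_1,t_2)$. There is no atom at $0$ or $1$ if $g$ is affine near that point.

*Proof of Lemma 4.1.* Apply (B.1) to linear $g$. Lemma 3.2(b) gives the formula for $w_\lambda$.

Let $\lambda>0$ and $N(a)=\int_{-\infty}^ae^{-z^2/2}dz$. Then $\Psi(-a)=e^{-a^2/2}+aN(a)$. With $a=\lambda\sqrt r$,
$$\frac d{dr}\log\Psi(-\lambda\sqrt r)=\frac1{2r}\cdot\frac{aN(a)}{e^{-a^2/2}+aN(a)},$$
which increases with $\lambda$. Next, $\Psi(a)=e^{-a^2/2}\int_0^\infty ye^{-ay-y^2/2}dy$. With $a=\lambda\sqrt{1-r}$,
$$\frac d{dr}\log\Psi(\lambda\sqrt{1-r})=\frac{\lambda^2}2+\frac{m(a)}{2(1-r)},$$
where $m(a)$ is the mean of the density proportional to $z\exp(-z-z^2/(2a^2))$ on $(0,\infty)$. These densities increase with $a$ in likelihood ratio order, so $m$ is increasing.

Thus $(\log w_\lambda)'(r)-\lambda|\lambda|/2$ vanishes at $\lambda=0$ and is non-decreasing for $\lambda\ge0$. The identity $w_{-\lambda}(r)=w_\lambda(1-r)$ extends this monotonicity to all real $\lambda$, which is (4.1). ∎

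*Proof of Lemma 4.2.* By (B.1), the density exists and equals $v=\kappa^-\kappa^+$, where
$$\kappa^-(r)=\lim_{x\downarrow0}\frac{G_r^-(x)}{G_{-\lambda,r}(x)},\qquad\kappa^+(r)=\lim_{x\downarrow0}\frac{G_r^+(x)}{G_{\lambda,1-r}(x)}.$$
We show that each factor is at least as large at $t$ as at $s$. Put $h=t-s$.

By (4.2), $\phi_s^-(u)\ge-\lambda u$. Lemma 3.2(a) therefore gives $G_s^-\ge\kappa^-(s)\,G_{-\lambda,s}$. Also by (4.2), $\phi_t^-(u)\le-\lambda u$ for $u\le h$. The Markov property at time $h$ yields
$$G_t^-(x)=\mathbb E\big[G_s^-\big(x+B(h)-\phi_t^-(h)\big);\ x+B>\phi_t^-\text{ on }[0,h]\big]\ \ge\ \kappa^-(s)\,G_{-\lambda,t}(x).$$
Hence $\kappa^-(t)\ge\kappa^-(s)$.

Similarly, $\phi_t^+(u)\le\lambda u$, so $G_t^+\le\kappa^+(t)\,G_{\lambda,1-t}$. Let $S(u)=x+B(u)-\lambda u$ and $\chi(u)=\tilde g(s+u)-\tilde g(s)$. By (4.2), $\chi\geq0$ on $[0,h]$. Therefore
$$\begin{aligned}G_s^+(x)&=\mathbb E\big[G_t^+(S(h)-\chi(h));\ S>\chi\text{ on }[0,h]\big]\\ &\le\kappa^+(t)\,G_{\lambda,1-s}(x)\ \mathbb P\big(S>\chi\text{ on }[0,h]\ \big|\ S>0\text{ on }[0,1-s]\big).\end{aligned}\tag{B.2}$$
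Bounding the last factor by $1$ gives $\kappa^+(s)\le\kappa^+(t)$. This proves that $v(t)\ge v(s)$.

Now suppose that $\lambda\ge0$ and $\chi\ge b\sqrt h$ on $[h/2,h]$. Under the conditioning in (B.2), $S$ is a diffusion on $[0,h]$ with unit variance and drift
$$-\lambda+\partial_y\log G_{\lambda,1-s-u}(y)\ \le\ \partial_y\log G_{0,1-s-u}(y)\ \le\ \frac1y,$$
by Lemma 3.2(b). It therefore lies below the three-dimensional Bessel process that starts at $x$ and is driven by the same noise. Let $x\downarrow0$ in (B.2) and rescale time by $h$. If $\mathcal R$ is a three-dimensional Bessel process started at $0$, we obtain
$$\kappa^+(s)\le\kappa^+(t)\ \mathbb P\big(\min_{[1/2,1]}\mathcal R\ge b\big).$$

It remains to bound this probability for $b>0$. Let $b'=\min(b,1)$. The event $\mathcal R(1/2)\in[1,2]$ has a fixed positive probability. From a point $r\in[1,2]$, the Bessel process hits $b'/2$ within time $1/2$ with probability $b'/(2r)$ times the corresponding probability for Brownian motion. This is at least $cb'$. Hence
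$$\mathbb P\big(\min_{[1/2,1]}\mathcal R\ge b\big)\le1-cb'\le e^{-cb'},$$
which proves the last assertion. ∎
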